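# ONE WIRING FOR EVERY ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many synapses per neuron does a network need if it is wired before its environment is known? Abu-Mostafa proved that local learning requires connectivity at least about the entropy $H$ of the environment. Direct counting and spectral arguments guarantee success only at connectivity exponential in $H$. We prove that connectivity $O(H\log^3 H)$ suffices. A single, sufficiently large random wiring learns *every* environment of entropy $H$ by a local rule, to any fixed accuracy in Hamming distance.

## INTRODUCTION

A network that learns locally knows its environment only through the statistics collected by its neurons. Abu-Mostafa [1] found a limit to this knowledge. If the environment consists of $h=2^H$ random patterns and a neuron sees substantially fewer than $H$ bits, its statistics are almost independent of the environment. If it sees substantially more, it can distinguish two random environments. This leaves open whether entropy measures the connectivity that learning actually needs. An environment need not be random, and learning it means ruling out every substantially different alternative. This paper shows that entropy does measure the required connectivity, up to logarithmic factors.

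The difficulty lies in the order of events. If the environment is fixed first and the wiring is drawn afterwards, each neuron sees a fair sample of the coordinates. We fix the wiring first, so the environment may be chosen to defeat it. There are about $2^{hN}$ sets of $h$ patterns of length $N$, and a union bound over them calls for connectivity of order $h$. Expander mixing gives the same order. We show that expansion alone can do no better, and that neither can a rule that records only which local patterns occur.

Earlier positive results use more observations or a different kind of observation. A distribution on $h$ patterns is determined by its marginals on *all* sets of $\lfloor H\rfloor+1$ coordinates [2], and Wigderson and Yehudayoff [3] recover it from small coordinate sets chosen to fit its support. A network has only $N$ sets, fixed in advance. The closest analogue of our result is geometric: Matoušek, Přívětivý and Škovroň [4] proved that $O(H\log H)$ generic projections determine every set of $2^H$ points in the plane. Their proof uses algebraically independent real directions, which a choice of coordinates does not provide.

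Some approximation is unavoidable, since a network cannot detect the correlation between two bits that no neuron sees together. Our result has two further limitations. A factor $\log^3H$ separates it from the lower bound. It also concerns networks that grow while entropy and connectivity stay fixed. Our sufficient network size is doubly exponential in $H$, so the regime of [1] in which $H$ is proportional to $N$ is not covered.

## FORMAL RESULT

A *wiring* is a list of permutations $\tau_1,\dots,\tau_k$ of $\{1,\dots,N\}$. Neuron $n$ is joined to $\tau_1(n),\dots,\tau_k(n)$, so every neuron has at most $2k$ synapses. Its *view* of a pattern $\mathbf x\in\{0,1\}^N$ consists of its own bit and those of its neighbors.

An *environment* is a probability distribution on $\{0,1\}^N$. If it produces at most $h$ patterns, with arbitrary frequencies, its entropy is at most $H=\log_2h$. For environments $p$ and $q$, let $d_n(p,q)$ be the total variation distance between the two distributions of the view of neuron $n$. This is the measure of distinguishability used in [1].

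The global and local distances between patterns are

$$\delta(\mathbf x,\mathbf y)=\frac{|\{i:x_i\ne y_i\}|}{N},\qquad \delta_n(\mathbf x,\mathbf y)=\frac{|\{j:x_{\tau_j(n)}\ne y_{\tau_j(n)}\}|}{k}.$$

Let $W(p,q)$ and $W_n(p,q)$ be the minimum expected values of $\delta$ and $\delta_n$ over all couplings of $p$ and $q$. Thus $W$ is the expected fraction of bits that must be changed to turn one environment into the other. The local quantity $W_n$ depends only on the statistics seen by neuron $n$, and $W_n\le d_n$. A bar denotes the average over neurons.

**Theorem.** There is an absolute constant $C$ with the following property. Let $h,k\ge2$, let $N\ge\exp((hk)^2)$, and put

$$\eta=C(\ln k)^{3/2}\sqrt{\frac{\ln(hk)}{k}}.$$

Choose $\tau_1,\dots,\tau_k$ independently and uniformly. With probability at least $1-1/N$, the following hold simultaneously for every environment $p$ with at most $h$ patterns and every environment $q$, with any number of patterns.

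**1.** $\overline W(p,q)\le W(p,q)\le\overline W(p,q)+\eta$.

**2.** If $\delta(\mathbf x,\mathbf y)\ge\varepsilon$ for every pattern $\mathbf x$ of $p$ and every pattern $\mathbf y$ of $q$, then $\overline d(p,q)\ge1-\eta/\varepsilon$.

Any fixed accuracy is therefore reached with $k=O(H\log^3H)$. For comparison, the estimate in the appendix of [1] gives $E(\overline d)\le 1/32$ for two random environments whenever $2k\le H-12$. For large $N$ their patterns are nearly $1/2$ apart, so no wiring with that connectivity succeeds.

Part 1 also applies to Shannon entropy. If $p$ has Shannon entropy $H$ bits, Markov's inequality places all but $\varepsilon$ of its mass on at most $2^{H/\varepsilon}$ patterns. Moving the remaining mass there changes $W$ and each $W_n$ by at most $\varepsilon$.

Since $q$ is unrestricted, any procedure that reproduces the local statistics learns the environment. Here is one, in the manner of the Boltzmann machine [5]. Each neuron keeps a table $\theta_n$ indexed by its views, initially zero, and the network represents

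$$q(\mathbf x)\propto\exp\sum_n\theta_n(\text{view of }\mathbf x\text{ at }n).$$

While some neuron has $d_n(p,q)>\varepsilon$, one such neuron adds $\varepsilon$ to its table on the set $A$ of views that are more frequent under $p$ than under $q$. By Hoeffding's lemma, the relative entropy of $p$ with respect to $q$ changes by

$$-\varepsilon p(A)+\ln E_q\,e^{\varepsilon\mathbf 1_A}\le-\varepsilon\bigl(p(A)-q(A)\bigr)+\varepsilon^2/8\le-7\varepsilon^2/8.$$

It starts at no more than $N\ln2$, so the rule stops within $N/\varepsilon^2$ updates. Part 1 then gives $W(p,q)\le\varepsilon+\eta$. Training on the empirical distribution of $\lceil h/\varepsilon^2\rceil$ samples adds expected error at most $\varepsilon/2$. We make no claim about the time needed to sample from $q$.

The theorem needs frequencies, and it needs more of the wiring than expansion.

**Proposition.**

**1.** For every wiring with $N\ge8k+4$, there is a set of at most $8k+4$ patterns, all at distance at least $1/2$ from $\mathbf 0$, in which every view of $\mathbf 0$ occurs.

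**2.** If $k\ge4$ is a power of two, there are arbitrarily large wirings whose bipartite graph of pairs $(n,\tau_j(n))$ is Ramanujan, and environments $p,q$ with $2k$ patterns each, such that $W(p,q)=1/2$ and $\overline W(p,q)=0$.

The proofs are in the appendix. To see the idea behind the theorem, suppose two environments look alike to every neuron. Each neuron then has a matching between their patterns, and each coordinate has a column of bits. We must show that a matching fits the columns wired to it hardly better than it fits a random column.

In a random wiring, labels at the two ends of a synapse share at most a $1/k$ fraction of their total information. This bound is too weak on its own, since our labels contain at least $h$ bits. We therefore reveal the labels in alternating stages, on a geometric scale of information. Before either side speaks, the other reveals samples of what it expects to hear, so the actual message teaches it little.

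We measure what is learned through a density matrix attached to each label. Its entropy is $O(\log h)$, however long the label is, and this one budget pays for all the stages. If neither side learns much from the other, the two labels cannot fit unusually well.

## APPENDIX

We prove four lemmas and then the theorem and the proposition. Information is measured in nats, $\operatorname{Ent}$ denotes entropy, and $I$ denotes mutual information.

The first lemma is a version, for noisy labels, of the edge–vertex entropy inequality of Backhausz and Szegedy [6]; see also Bowen [7].

**Lemma 1.** Fix $m\ge2$. With probability at least $1-1/N$, the following holds for all $f,g:\{1,\dots,N\}\to\{1,\dots,m\}$. Choose $n$ and $j$ uniformly, and put $L=f(n)$ and $R=g(\tau_j(n))$. If $A$ and $B$ are obtained from $L$ and $R$ through independent channels, then

$$kI(A;B)\le I(A;L)+I(B;R)+\frac{8km^2\ln(N+1)}{N}.$$

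**Proof.** Write $\operatorname{Ent}(f)$, $\operatorname{Ent}(g)$ and $I(f,g)$ for $\operatorname{Ent}(L)$, $\operatorname{Ent}(R)$ and $I(L;R)$. Let $I_j$ be the mutual information for fixed $j$. The marginals do not depend on $j$, so $kI(f,g)\le\sum_jI_j$.

By the standard estimates for type classes [8], $\tau_j$ produces a given joint type with probability at most $(N+1)^{2m}e^{-NI_j}$. There are at most $(N+1)^{m^2}$ joint types, and $\sum_fe^{-N\operatorname{Ent}(f)}\le(N+1)^m$. Hence

$$\Xi=\sum_{f,g}\exp N\bigl(kI(f,g)-\operatorname{Ent}(f)-\operatorname{Ent}(g)\bigr)$$

has expectation at most $(N+1)^{5km^2}$. With probability at least $1-1/N$, we have $\Xi\le(N+1)^{6km^2}$. Fix such a wiring.

Suppose first that both channels have at most $m$ outputs. Apply them independently to all the values of $f$ and $g$, obtaining random functions $\tilde f,\tilde g$. This random pair has entropy $N(\operatorname{Ent}(A|L)+\operatorname{Ent}(B|R))$. The Gibbs variational inequality gives

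$$\operatorname{Ent}(A|L)+\operatorname{Ent}(B|R)+E\bigl(kI(\tilde f,\tilde g)-\operatorname{Ent}(\tilde f)-\operatorname{Ent}(\tilde g)\bigr)\le\frac{\ln\Xi}{N}.$$

By concavity, the empirical joint entropy has expectation at most $\operatorname{Ent}(A,B)$. Also, $\operatorname{Ent}(A)-E\operatorname{Ent}(\tilde f)$ is the expected relative entropy of an empirical law from its mean. It is at most the expected $\chi^2$ divergence, which is at most $m/N$. The same holds for $B$. The expectation in the display is therefore at least

$$kI(A;B)-\operatorname{Ent}(A)-\operatorname{Ent}(B)-2km/N,$$

which proves the claim for these channels.

In general, for fixed $B$, the quantity $kI(A;B)-I(A;L)$ is the mean of a continuous function of the posterior of $L$ given $A$. By the support lemma [8], its value is attained by a channel with at most $m$ outputs. Reduce $A$ in this way and then $B$. ∎

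We next recall some facts about density matrices, which are positive semidefinite matrices of trace one [9]. All our matrices are real, and $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the trace and Frobenius norms. The Bures distance between positive semidefinite matrices is

$$\beta(X,X')=\min\{\|Q-Q'\|_2: QQ^{\mathsf T}=X,\ Q'Q'^{\mathsf T}=X'\},$$

where either square factor may be fixed in advance. It is a metric, and $\beta^2$ is jointly convex and homogeneous of degree one. For density matrices, $\beta^2$ is at most the quantum relative entropy.

For a random density matrix $X$ and a random variable $Z$, the Holevo information is

$$\chi(Z)=\operatorname{Ent}(EX)-E\operatorname{Ent}(E(X|Z)),$$

with von Neumann entropy. It obeys data processing and is at most both $\ln\dim X$ and $I(X;Z)$. Its increments are expected relative entropies, so

$$E\beta^2\bigl(E(X|Z,Y),E(X|Z)\bigr)\le\chi(Z,Y)-\chi(Z).\tag{1}$$

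The *state* of $(X;Z,Y)$ is the matrix-valued measure $E(X;Z\in dz,Y\in dy)$. The squared distance between two states is the integral of $\beta^2$ between their densities. This defines a metric. By convexity, applying the same channel to $(Z,Y)$ in both states cannot increase it.

Now let $P$ be a random $D\times D$ permutation matrix and let $u\in\{\pm1\}^D$ be a random vector, with any joint law. Attach to $P$ the diagonal $D^2\times D^2$ density matrix $\sigma$ with entries $P_{vw}/D$. Attach to $u$ the density matrix $\rho=uu^{\mathsf T}/D$, following the encoding idea of Kerenidis and de Wolf [10]. Given a filtration $(\mathcal F_t)$, write $\sigma_t$ and $\rho_t$ for their conditional expectations and define $\gamma\ge0$ by

$$\gamma^2=\sum_{t\text{ even}}E\beta^2(\sigma_{t-1},\sigma_t)+\sum_{t\text{ odd}}E\beta^2(\rho_{t-1},\rho_t).\tag{2}$$

The holder of $P$ will speak at odd times and the holder of $u$ at even times. Thus $\gamma$ measures how far each matrix moves while the other side speaks.

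**Lemma 2.** Let $k\ge64$, $D\ge2$ and $\ln D\le k$. Suppose that whenever $A$ and $B$ are obtained from $P$ and $u$ through independent channels,

$$kI(A;B)\le I(A;P)+I(B;u)+1/k.\tag{3}$$

Then there is a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, with $\mathcal F_0$ trivial and $P,u$ measurable in $\mathcal F_T$, for which

$$\gamma^2=O\bigl((\ln k)^3\ln D/k\bigr).$$

**Proof.** Let $b=2^c$ be the largest power of two not exceeding $k/16$, so that $c\ge2$. Put

$$b_j=\max(b,2^j),\qquad J_t=2^t/k.$$

Let $T$ be the least even integer with $J_{T-1}\ge D^2$, and put $\Lambda=\ln(T+1)=O(\ln k)$. The *owner* of an index $t$ is $P$ if $t$ is odd and $u$ if $t$ is even.

*Construction.* We seek messages $Z_1,\dots,Z_T$, each of which is a posterior distribution for its owner. A law $\nu_t$ on posteriors, with mean equal to the prior, specifies the channel from the owner to $Z_t$. The channels for the two owners are independent. We let $Z_{T-1}$ and $Z_T$ disclose their owners completely, and we require

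$$I(\text{owner of }t;Z_t)\le J_t.\tag{4}$$

For the last two indices this is automatic. The tuples $(\nu_1,\dots,\nu_{T-2})$ satisfying (4) form a nonempty convex set that is compact in the weak topology.

Given such a tuple and $t\le T-2$, generate a list $S_t$ from $Z_{t+2}$ as follows. There is one block for $j=0$, and one for each $j>c$ with $t+1-2j\ge1$. The block sizes are independent, and block $j$ has size $m\in\{0,\dots,b_j\}$ with probability proportional to $e^{\Lambda m/b_j}$. Its entries are independent samples from the conditional law of $Z_{t+1-2j}$ given $Z_{t+2}$. Let $\nu_t'$ be the law of the owner's posterior given $S_t$.

The samples are conditionally independent, so $I(Z_{t+2};S_t)$ is at most the sum of their individual informations. Use (3) for $j=0$, and data processing with (4) for $j>c$. This gives

$$I(\text{owner of }t;S_t)\le\frac bk\Bigl(J_{t+2}+J_{t+1}+\frac1k\Bigr)+\sum_{j>c}2^jJ_{t+1-2j}\le\Bigl(\frac7{16}+2^{1-c}\Bigr)J_t\le J_t.$$

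Thus $\nu\mapsto\nu'$ maps our set into itself.

This map is continuous. Let $\mu$ be the joint law of the labels, omitting label values of probability zero. Messages $z,y$ with different owners have joint density

$$K(z,y)=\sum_{l,r}\frac{\mu(l,r)\,z(l)\,y(r)}{\mu(l)\mu(r)}$$

with respect to the product of their laws. For fixed block sizes, the joint density of the owner and the samples is the vector

$$V(y_1,y_2,\dots)=\int z\prod_iK(z,y_i)\,d\nu_{t+2}(z).$$

It is continuous in the samples, and it converges uniformly when $\nu_{t+2}$ converges weakly. For continuous $\varphi$, the integral $\int\varphi\,d\nu_t'$ is a finite average of integrals of $|V|\varphi(V/|V|)$ against products of the $\nu_s$. Here $|V|$ is the sum of the entries, and the integrand extends continuously by zero at $V=0$. This proves continuity.

By the Schauder–Tychonoff theorem there is a fixed point. Using it, generate $Z_t$ from $Z_{t+2}$, for decreasing $t$, by drawing $S_t$ and taking the posterior. We obtain two Markov chains, conditionally independent given the labels, in which $Z_t$ has law $\nu_t$. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$.

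*One more sample is nearly useless.* This step adapts the pinning argument of Montanari [11]. Put $\ell=3\ln D$ and

$$g_r=\chi(Z_{r+2})-\chi(Z_r),$$

where $\chi$ refers to the density matrix of the owner of $r$. Then $g_r\ge0$, and telescoping along the two chains gives $\sum_rg_r\le\ell$. Also $\chi(S_r)=\chi(Z_r)$.

Let $r\le T-2$, and let $j\ge0$ satisfy $r+1-2j\ge1$. If $Y$ is a fresh sample of $Z_{r+1-2j}$ given $Z_{r+2}$, we claim that

$$\chi(S_r,Y)-\chi(S_r)\le\frac\Lambda{b_j}\Bigl(g_r+\frac\ell T\Bigr).\tag{5}$$

Suppose first that $j=0$ or $j>c$. Put $\lambda=\Lambda/b_j$, and let $\omega_m$ be the probability that block $j$ has size $m$. Then

$$\omega_m-\omega_{m-1}\le\lambda\omega_m,\qquad\omega_0=\frac{e^\lambda-1}{e^{\Lambda+\lambda}-1}\le\frac\lambda T.$$

Let $\Delta(m)\in[0,\ell]$ be $\chi(Z_{r+2})$ minus the Holevo information of the list with exactly $m$ samples in block $j$. Then $g_r=\sum_m\omega_m\Delta(m)$, and the left side of (5) is

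$$\sum_{m=0}^{b_j}\omega_m\bigl(\Delta(m)-\Delta(m+1)\bigr)\le\omega_0\ell+\sum_{m=1}^{b_j}(\omega_m-\omega_{m-1})\Delta(m)\le\lambda\Bigl(\frac\ell T+g_r\Bigr).$$

If $1\le j\le c$, we can obtain $Y$ from a sample of $Z_{r+1}$ by running the other owner's chain. Since $b_j=b_0$, data processing gives (5) in this case too.

*The actual message is nearly useless.* Fix $1\le t<T$, let $X$ be the density matrix of its owner, and put

$$e_t^2=E\beta^2\bigl(E(X|Z_t,Z_{t+1}),E(X|Z_t)\bigr).$$

For $r=t,t+2,\dots$, let $Y_r$ be a fresh sample of $Z_{t+1}$ given $Z_r$, and let $\Omega_r$ be the state of $(X;Z_t,Y_r)$. In the first of these states, $X$ and $Y_t$ are conditionally independent given $Z_t$. The last is the state of $(X;Z_t,Z_{t+1})$. The distance between these two states is $e_t$.

Let $r=t+2j\le T-2$. Given $S_r$, the variables $Y_r$ and $Y_{r+2}$ have the same law, because the law of $Z_{t+1}$ given $S_r$ depends only on the posterior $Z_r$. Moreover, $Y_r$ is conditionally independent of $X$ given $S_r$. By (1) and (5), the squared distance between the states of $(X;S_r,Y_r)$ and $(X;S_r,Y_{r+2})$ is at most $\Lambda(g_r+\ell/T)/b_j$. Applying the channel from $S_r$ to $Z_t$ gives the same bound for $\Omega_r$ and $\Omega_{r+2}$. Therefore

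$$e_t\le\sum_{j\ge0:\ t+2j\le T-2}\sqrt{\Lambda(g_{t+2j}+\ell/T)/b_j}.$$

Minkowski's inequality now yields

$$\Bigl(\sum_te_t^2\Bigr)^{1/2}\le\sqrt{2\ell\Lambda}\sum_{j\ge0}b_j^{-1/2}\le(c+4)\sqrt{2\ell\Lambda/b}.$$

By the Markov property, $E(X|\mathcal F_{t+1})=E(X|Z_t,Z_{t+1})$. By convexity, $E(X|\mathcal F_t)$ is also within mean squared distance $e_t^2$ of $E(X|Z_t)$. Hence step $t+1$ contributes at most $4e_t^2$ to (2). By (1), step 1 contributes at most $I(u;Z_1)\le J_1=2/k$. Thus

$$\gamma^2\le8(c+4)^2\ell\Lambda/b+2/k.$$

Since $b>k/32$, this is the required bound. ∎

The next lemma removes the random motion of a matrix at the times when the other side speaks. Its errors add in squares, as in Gao's quantum union bound [12], so the number of stages does not matter.

**Lemma 3.** Let $X_0,\dots,X_T$ be a martingale of density matrices with eigenvalues bounded away from zero, and let $X_0$ be constant. Suppose $\sum_{t\in\mathcal S}E\beta^2(X_{t-1},X_t)\le\gamma^2$ for a set of times $\mathcal S$. Then there is an adapted positive semidefinite process $\tilde X_t$, starting at $X_0$, such that

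- for $t\notin\mathcal S$, $E(\tilde X_t|\mathcal F_{t-1})=\tilde X_{t-1}$;
- for $t\in\mathcal S$, $\tilde X_t$ is $\mathcal F_{t-1}$-measurable and $\tilde X_t\preceq\tilde X_{t-1}$;
- $E\|\tilde X_T-X_T\|_1\le2\gamma$.

If the $X_t$ are diagonal, so are the $\tilde X_t$.

**Proof.** Starting from $Q_0=X_0^{1/2}$, choose $Q_t$ with $Q_tQ_t^{\mathsf T}=X_t$ and $\|Q_t-Q_{t-1}\|_2=\beta(X_{t-1},X_t)$. The polar decomposition makes this choice measurable, and in the diagonal case $Q_t=X_t^{1/2}$. Put

$$G_t=Q_{t-1}^{-1}Q_t,\qquad\bar G_t=E(G_t|\mathcal F_{t-1}).$$

The martingale property says that $E(G_tG_t^{\mathsf T}|\mathcal F_{t-1})$ is the identity. Hence $\bar G_t$ is a contraction.

Set $\tilde Q_0=Q_0$. Let $\tilde Q_t=\tilde Q_{t-1}\bar G_t$ for $t\in\mathcal S$, and $\tilde Q_t=\tilde Q_{t-1}G_t$ otherwise. Then $\tilde X_t=\tilde Q_t\tilde Q_t^{\mathsf T}$ has the first two properties.

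For $t\notin\mathcal S$, the quantity $E\|Q_t-\tilde Q_t\|_2^2$ does not change. For $t\in\mathcal S$,

$$Q_t-\tilde Q_t=(Q_{t-1}-\tilde Q_{t-1})\bar G_t+\bigl(Q_t-E(Q_t|\mathcal F_{t-1})\bigr).$$

The two terms are orthogonal in expectation, so the quantity increases by at most $E\|Q_t-Q_{t-1}\|_2^2$. It follows that $E\|Q_T-\tilde Q_T\|_2^2\le\gamma^2$. Finally,

$$\|X_T-\tilde X_T\|_1\le\|Q_T-\tilde Q_T\|_2\bigl(\|Q_T\|_2+\|\tilde Q_T\|_2\bigr).$$

Since $\|Q_T\|_2=1$ and $E\|\tilde Q_T\|_2^2\le1$, Cauchy–Schwarz gives the third property. ∎

Write $\langle P,\rho\rangle=\sum_{v,w}P_{vw}\rho_{vw}$.

**Lemma 4.** If $\mathcal F_0$ is trivial and $P,u$ are measurable in $\mathcal F_T$, then

$$\bigl|E\langle P,\rho\rangle-\langle EP,E\rho\rangle\bigr|\le134\gamma.$$

**Proof.** Mix $\sigma$ and $\rho$ with a small weight of the normalized identity, and let this weight tend to zero at the end. This does not increase $\gamma$. It keeps $P$ doubly stochastic and keeps the diagonal entries of $\rho$ equal to $1/D$.

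Apply Lemma 3 to $\sigma_t$ with the even times and to $\rho_t$ with the odd times. Arrange the diagonal entries of $D\tilde\sigma_t$ into a matrix $\tilde P_t$. Its row and column sums may become large, so we stop the affected entries. For each index $v$, define

$$\Gamma_v(t)=\sum_w\bigl(\tilde P_t(v,w)+\tilde P_t(w,v)\bigr)+D\tilde\rho_t(v,v).$$

This is a nonnegative supermartingale starting at 3, and Lemma 3 gives $D^{-1}\sum_vE|\Gamma_v(T)-3|\le6\gamma$.

Let $s_v$ be the first time that $\Gamma_v>4$, or $\infty$ if there is none, and put $\Gamma_v^*=\Gamma_v(s_v\wedge T)$. Optional stopping, applied to $\Gamma_v$ and to the submartingale $(3-\Gamma_v)_+$, gives

$$E(\Gamma_v^*-3)_+\le E(3-\Gamma_v^*)_+\le E(3-\Gamma_v(T))_+.$$

When $s_v\le T$, we have $\Gamma_v^*-3\ge\max(1,\Gamma_v^*/4)$. Therefore

$$\frac1D\sum_v\Pr(s_v\le T)\le6\gamma,\qquad\frac1D\sum_vE(\Gamma_v^*;\,s_v\le T)\le24\gamma.\tag{6}$$

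Let $\Phi_t$ be the sum over $(v,w)$ of $\tilde P(v,w)\tilde\rho(v,w)$, each term evaluated at time $t\wedge s_v\wedge s_w$. Then $\Phi_0=\langle EP,E\rho\rangle$.

On the indices not yet stopped, $\tilde P$ has row and column sums at most 4, and hence operator norm at most 4. On those indices, the entries of $\tilde\rho$ are at most $4/D$ in absolute value. At each step, one factor makes a martingale move and the other makes a predictable decrease. Thus $|E(\Phi_t-\Phi_{t-1})|$ is at most $4E\operatorname{tr}(\tilde\rho_{t-1}-\tilde\rho_t)$ for odd $t$, and at most $4E\operatorname{tr}(\tilde\sigma_{t-1}-\tilde\sigma_t)$ for even $t$. Each process loses at most $2\gamma$ in expected trace, so

$$|E\Phi_T-\Phi_0|\le16\gamma.$$

Charge each stopped term of $\Phi_T$ to the endpoint $v$ with the larger value of $\Gamma$ when the term stopped. That time is $s_v$. If $s_v$ is odd, the entries of $\tilde\rho$ charged to $v$ are at most $4/D$ in absolute value, and those of $\tilde P$ sum to at most $\Gamma_v^*$. If $s_v$ is even, the corresponding bounds are $\Gamma_v^*/D$ and 4. By (6), the stopped terms have expected absolute total at most $96\gamma$.

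In the remaining terms, replacing $\tilde\rho_T$ by $\rho$ costs at most $8\gamma$ in expectation, by the operator norm bound. Replacing $\tilde P_T$ by $P$ then costs at most $2\gamma$, since $|\rho_{vw}|\le1/D$. Restoring the stopped rows and columns of $P$ costs at most $12\gamma$, by (6). The total is $(16+96+8+2+12)\gamma=134\gamma$. ∎

**Proof of the theorem.** For a large enough $C$, we may assume that $k\ge64$ and $\ln(2hk)\le k$, since otherwise $\eta\ge1$. Put $M=hk$, $D=2M$ and $m=D^D$. Then $N\ge e^{M^2}\ge(km)^4$, so the error term in Lemma 1 is at most $1/k$. Fix a wiring for which Lemma 1 holds.

Label the neurons by arbitrary $D\times D$ permutation matrices $P_n$, and label the coordinates by arbitrary vectors $u_i\in\{\pm1\}^D$. There are at most $m$ labels of each kind, so the pair $(P_n,u_{\tau_j(n)})$, with $n$ and $j$ uniform, satisfies (3). Lemmas 2 and 4 give

$$\left|\frac1{Nk}\sum_{n,j}\frac{u_{\tau_j(n)}^{\mathsf T}P_nu_{\tau_j(n)}}D-\frac1{N^2}\sum_{n,i}\frac{u_i^{\mathsf T}P_nu_i}D\right|\le\eta_0,\tag{7}$$

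where $\eta_0=O\bigl((\ln k)^{3/2}\sqrt{\ln D/k}\bigr)$.

A *partial coupling* is a nonnegative measure on pairs of patterns whose marginals are at most $p$ and $q$. We claim that any partial couplings $\pi_1,\dots,\pi_N$ satisfy

$$\left|\frac1N\sum_n\int(\delta-\delta_n)\,d\pi_n\right|\le\eta.\tag{8}$$

Extend each $\pi_n$ to a coupling of $p$ and $q$ with a flag $F\in\{0,1\}$, so that $\pi_n$ is the part on which $F=1$. Independently draw $\mathbf x^1,\dots,\mathbf x^M$ from $p$ and $\mathbf y^1,\dots,\mathbf y^M$ from $q$. For each $n$ and $a$, draw $(\mathbf x^{n,a},F^{n,a})$ from the $n$th coupling, conditionally on $\mathbf y^a$.

For fixed $n$, the lists $(\mathbf x^a)_a$ and $(\mathbf x^{n,a})_a$ each consist of $M$ independent samples from $p$. Each empirical law has expected total variation distance at most $\frac12\sqrt{h/M}$ from $p$. We can therefore choose a bijection $\phi_n$ such that $\mathbf x^{\phi_n(a)}=\mathbf x^{n,a}$ for all but an expected fraction $1/\sqrt k$ of the indices $a$.

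Let $u_i$ list the $i$th bits of the $2M$ patterns $\mathbf x^a,\mathbf y^a$, written as signs. Let $P_n$ exchange the positions of $\mathbf x^{\phi_n(a)}$ and $\mathbf y^a$ whenever $F^{n,a}=1$, and fix all other positions. Then (7) becomes

$$\left|\frac1{NM}\sum_{n,a}F^{n,a}\,(\delta-\delta_n)(\mathbf x^{\phi_n(a)},\mathbf y^a)\right|\le\frac{\eta_0}2.$$

Replace $\mathbf x^{\phi_n(a)}$ by $\mathbf x^{n,a}$ and take expectations. The left side of (8) is at most $\eta_0/2+2/\sqrt k$, which is at most $\eta$ for a suitable $C$.

**1.** Since the $\tau_j$ are permutations, the average of $\delta_n$ over $n$ is $\delta$. Using an optimal global coupling at every neuron gives $\overline W\le W$. Conversely, let $\pi_n$ attain $W_n$. Each $\pi_n$ has $\int\delta\,d\pi_n\ge W$, so (8) gives $W\le\overline W+\eta$.

**2.** Couple the views of neuron $n$ so that they agree with probability $1-d_n$, and extend this to a coupling of the patterns. Let $\pi_n$ be the part on which the views agree. There $\delta_n=0$ and $\delta\ge\varepsilon$, so (8) gives $\varepsilon(1-\overline d)\le\eta$. ∎

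**Proof of the proposition.**

**1.** Divide the neurons into $8k+4$ classes of size at most $2N/(8k+4)$. Each class sees at most $N/2$ coordinates. For each class, take the pattern that is 0 on those coordinates and 1 elsewhere.

**2.** Take as neurons the affine functions $t:\mathbb F_k\to\mathbb F_k$, and as coordinates the points $(a,c)\in\mathbb F_k^2$. Join $t$ to the points $(a,t(a))$. This $k$-regular bipartite graph has nontrivial singular values $\sqrt k$ and 0. For a uniformly chosen affine function $s$, let $p$ and $q$ be the laws of

$$x^s_{(a,c)}=\operatorname{Tr}s(a),\qquad y^s_{(a,c)}=\operatorname{Tr}(s(a)+c),$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Each environment has $2k$ patterns. For each $a$, any $\mathbf x^s$ and $\mathbf y^{s'}$ differ at exactly half the values of $c$, so $W=1/2$. On the points joined to $t$ we have $\mathbf y^s=\mathbf x^{s+t}$, so $\overline W=0$.

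By Marcus, Spielman and Srivastava [13], every $k$-regular bipartite graph has a 2-lift whose new eigenvalues are at most $2\sqrt{k-1}$ in absolute value. Take such lifts repeatedly, copying the bits along each fiber. Both distances are preserved. Decomposing the resulting graph into $k$ perfect matchings gives the wiring. ∎
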